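\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}
\def\A{\mathcal A}\def\C{\mathcal C}\def\M{\mathcal M}
\def\W{\mathcal W}\def\X{\mathcal X}\def\Y{\mathcal Y}
\DeclareMathOperator*{\argmin}{argmin}

\title{Short Proofs for the Multi-Tubal Rank Bound and the Related Tensor Completion Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Yu, Zhang and Huang proved two results on the multi-tubal rank of a third order tensor: it is bounded by the Tucker rank, and the associated completion method converges at a rate determined by a {\L}ojasiewicz exponent. We give shorter proofs of both at full strength. The rank bound is read off from the columns of an unfolding, with no matrix or tensor decomposition. For the method, one polynomial map replaces the block-by-block gradient estimates. Then one chain of nested balls gives localization, finite length, convergence and an error bound, from which the rates follow. The same argument covers the spatio-temporal variant of the method.

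\section{Introduction}

Third order tensors are arrays with three indices, and they carry several inequivalent notions of rank \cite{KB09}. The Tucker rank of $\A\in\R^{n_1\times n_2\times n_3}$ lists the ranks of its unfoldings $A_{(1)},A_{(2)},A_{(3)}$. The tubal rank \cite{KBHH13,KM11} is the largest rank of a frontal slice after a Fourier transform along the third mode. Doing the same along each mode gives a triple $(r_1(\A),r_2(\A),r_3(\A))$. It is called the $N$-tubal rank by Zheng \emph{et al.} \cite{ZHZ18} and the multi-tubal rank by Yu, Zhang and Huang \cite{YZH20}.

Each rank leads to a completion problem
\[
\min_{\C}\ \operatorname{rank}(\C),\quad\mbox{s.t.}\quad P_\Omega(\C-\M)=0,
\]
where $P_\Omega$ keeps the entries in the observed set $\Omega$ and sets the others to zero. Zhou \emph{et al.} \cite{ZLLZ18} treated the tubal rank problem by factorization, and the method MTRTC of \cite{YZH20} factorizes along all three modes. The theory in \cite{YZH20} has two independent parts: a comparison with the Tucker rank (Theorem 2.1) and the convergence of MTRTC (Theorems 3.1--3.3). We prove both parts and keep this numbering.

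In \cite{YZH20}, the rank comparison is obtained by taking a Tucker decomposition, converting mode products into t-products, and applying a rank inequality for t-products. Shorter proofs are known. Yu and Zhang \cite[Lemmas 3.1, 3.2 and 4.1]{YZ22} use a Tucker decomposition to show that the Fourier transform preserves the rank of an unfolding, and then pass to a submatrix. Garber and Kaplan \cite{GK23} start from a Tucker decomposition and count independent fibers. Earlier, Kilmer \emph{et al.} \cite{KHAN20} bounded the tubal rank by the rank of one unfolding by factorizing that unfolding. Our proof is the linear algebra common to these arguments, with the decomposition removed. As they are already short, the saving here is modest.

The convergence analysis in \cite{YZH20} follows the scheme of \cite{AB09,ABRS10,XY13}. One estimates the gradient block by block, keeps the iterates in a neighborhood by bounding partial sums, applies a Cauchy argument, and derives a recursion for the tail lengths. Our proof differs as follows.
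\begin{itemize}
\item One iteration is written as a single polynomial equation $\Phi(z^t,z^{t+1})=0$, where $\Phi(z,z)$ is the projected gradient. The gradient bound then takes one line, and stationarity needs no separate argument.
\item A closed ball is centered at each iterate so that these balls are nested. This replaces the partial sum induction and the Cauchy argument. The radii bound the errors, so tail lengths never appear.
\end{itemize}
The analytic ingredients are classical. Bounding a step by the decrease of a power of the objective is the idea of {\L}ojasiewicz \cite{L65}. Its discrete form is due to Absil, Mahony and Andrews \cite{AMA05}, which is the closest earlier argument; see \cite{SU15,U14} for its use in low rank problems. Turning such a bound into nested closed sets is the device behind Ekeland's principle \cite{E74}. Rates are derived from function values in \cite{FGP15}. We invoke none of the convergence theorems of these papers and no lemma of \cite{YZH20}. The {\L}ojasiewicz inequality, whose constants occur in the statements to be proved, is taken as given, exactly as in \cite{YZH20}.

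Section 2 contains the rank bound. Section 3 recalls MTRTC and proves its convergence. Section 4 treats the spatio-temporal variant.

\section{Multi-tubal rank: definition and comparison}

We write $[n]=\{1,\dots,n\}$. For a matrix $A$, $r(A)$ is its rank and $A^*$ its conjugate transpose. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix, a tensor or a tuple of tensors. The slices of $\A\in\R^{n_1\times n_2\times n_3}$ are given by
\[
(A_1^{(i)})_{jk}=(A_2^{(j)})_{ik}=(A_3^{(k)})_{ij}=\A_{ijk}.
\]
The columns of the unfolding $A_{(v)}$ are the vectors obtained from $\A$ by fixing every index except the $v$th.

\subsection{Fourier slices and $T_u$-product}

\begin{definition}[Multi-tubal rank]
For $u\in[3]$ and $l\in[n_u]$, the $l$th Fourier slice of $\A$ along mode $u$ is
\begin{equation}\label{slice}
\bar A_u^{(l)}=\sum_{k=1}^{n_u}\omega^{(k-1)(l-1)}A_u^{(k)},
\qquad \omega=\exp(-2\pi\sqrt{-1}/n_u).
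\end{equation}
The multi-tubal rank has the components $r_u(\A)=\max_{l}r(\bar A_u^{(l)})$.
\end{definition}

\begin{definition}[$T_u$-product]
For tensors of compatible sizes, the $k$th mode-$u$ slice of $\X*_u\Y$ is $\sum_{j=1}^{n_u}X_u^{(k-j+1)}Y_u^{(j)}$, with superscripts taken modulo $n_u$.
\end{definition}

The $T_u$-product is needed only from Section 3 on.

\subsection{Comparison with Tucker rank}

\begin{theorem}\label{th:rank}
Every $\A\in\R^{n_1\times n_2\times n_3}$ satisfies
\[
r_u(\A)\le\min_{v\ne u}r(A_{(v)}),\qquad u\in[3].
\]
\end{theorem}

\begin{proof}
Fix $v\ne u$, and transpose the mode-$u$ slices if necessary so that mode $v$ indexes their rows. Their columns are then columns of $A_{(v)}$. By \eqref{slice}, the columns of each Fourier slice lie in the complex column space of $A_{(v)}$. This space has dimension $r(A_{(v)})$, since a real matrix has the same rank over $\R$ and over $\mathbb C$.
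\end{proof}

\begin{remark}
The values of the coefficients in \eqref{slice} were not used. Hence the bound holds for every linear transform along mode $u$, invertible or not.
\end{remark}

\section{Tensor completion by multi-tubal factorization}

We first describe the model and the method of \cite{YZH20}, and then analyze the iterates.

\subsection{The model and the method}

Let $\lambda>0$, and let $\alpha_1,\alpha_2,\alpha_3\ge0$ have sum $1$. Put $\X=(\X_1,\X_2,\X_3)$, $\Y=(\Y_1,\Y_2,\Y_3)$ and $z=(\C,\X,\Y)$. The model is
\begin{equation}\label{model}
\min_{z\in E}\ f(z)=\sum_{u=1}^3\frac{\alpha_u}{2}\|\X_u*_u\Y_u-\C\|^2
+\frac\lambda2\left(\|\X\|^2+\|\Y\|^2\right).
\end{equation}
The affine space $E$ is defined by $P_\Omega(\C-\M)=0$ and by rank estimates $r_u^l$: the $l$th mode-$u$ Fourier slice of $\X_u$ vanishes outside its first $r_u^l$ columns, and that of $\Y_u$ vanishes outside its first $r_u^l$ rows. One iteration consists of three minimizations within $E$:
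\begin{align}
\C^{t+1}&=\argmin_{\C}\ f(\C,\X^t,\Y^t),\label{upC}\\
\X^{t+1}&=\argmin_{\X}\ f(\C^{t+1},\X,\Y^t)+\frac\lambda2\|\X-\X^t\|^2,\label{upX}\\
\Y^{t+1}&=\argmin_{\Y}\ f(\C^{t+1},\X^{t+1},\Y)+\frac\lambda2\|\Y-\Y^t\|^2.\label{upY}
\end{align}

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 3.1} MTRTC \cite{YZH20}\\
\midrule
\textbf{Input:} $P_\Omega(\M)$, $\Omega$, $\lambda$, $\alpha_u$, rank estimates and $z^0\in E$.\\
\textbf{For} $t=0,1,2,\dots$, until a stopping test is met:\\
\qquad \textbf{1.} Obtain $z^{t+1}$ from \eqref{upC}, \eqref{upX} and \eqref{upY}.\\
\qquad \textbf{2.} If some rank estimates are lowered, resize the factors accordingly.\\
\bottomrule
\end{tabular}
\end{center}

Step 2 can act only finitely often. As in \cite{YZH20}, we start counting $t$ after its last action, so that $E$ is fixed. The projected gradient $\Pi_\Omega\nabla f$ is $\nabla f$ with the entries of $\nabla_\C f$ in $\Omega$ set to zero. A point of $E$ is stationary if the projected gradient vanishes there.

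\begin{remark}
In \cite{YZH20}, the updates \eqref{upX} and \eqref{upY} are written one Fourier slice at a time. The two forms agree, because \eqref{slice} turns the convolution $*_u$ into products of slices and multiplies squared norms by $n_u$. Conjugate slices have conjugate subproblems with unique solutions, so real iterates stay real. Moreover, if $X,Y,C$ are corresponding Fourier slices of $\X_u,\Y_u,\C$, then those of $\nabla_{\X_u}f$ and $\nabla_{\Y_u}f$ are
\[
\alpha_u(XY-C)Y^*+\lambda X\qquad\mbox{and}\qquad \alpha_uX^*(XY-C)+\lambda Y.
\]
These have the prescribed zero columns and rows. Thus $\Pi_\Omega\nabla f$ is the gradient of $f|_E$.
\end{remark}

\subsection{Convergence analysis}

Let $\{z^t\}$ be an infinite sequence produced by MTRTC, and put
\[
d_t=\|z^{t+1}-z^t\|,\qquad a=\tfrac12\min\{1,\lambda\}.
\]
Balls and neighborhoods are taken in $E$, and $B(z,\sigma)$ is the open ball with center $z$ and radius $\sigma$.

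\begin{definition}[KL property]\label{def:KL}
The function $f$ has the Kurdyka--{\L}ojasiewicz property at a stationary point $z^\star$, with neighborhood $Z'$, exponent $\theta\in[0,1)$ and constant $\mu>0$, if
\begin{equation}\label{KL}
|f(z)-f(z^\star)|^\theta\le\mu\|\Pi_\Omega\nabla f(z)\|\qquad\mbox{for all }z\in Z'.
\end{equation}
\end{definition}

By \cite{L65}, a real analytic function on a Euclidean space satisfies such an inequality near each critical point. In particular, the polynomial $f|_E$ does. The first theorem does not need this fact.

\begin{theorem}\label{th:stat}
The sequence $\{z^t\}$ has the following properties.
\begin{itemize}
\item[(1).] It is bounded, and its accumulation points are stationary for \eqref{model}.
\item[(2).] For some $\eta>0$ and all $t$, we have $\|\Pi_\Omega\nabla f(z^t)\|\le\eta d_t$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\W^t=\sum_u\alpha_u\X_u^t*_u\Y_u^t$. As $\sum_u\alpha_u=1$, the objective in \eqref{upC} is $\frac12\|\C-\W^t\|^2$ plus a constant. So $\C^{t+1}$ is the orthogonal projection of $\W^t$ onto a fixed affine space containing $\C^t$. By Pythagoras' theorem, this step lowers $f$ by $\frac12\|\C^{t+1}-\C^t\|^2$. In \eqref{upX} and \eqref{upY}, compare the minimizer with the previous value of the block. Adding the three decreases gives
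\begin{equation}\label{descent}
a\,d_t^2\le f(z^t)-f(z^{t+1}).
\end{equation}
Since $f\ge0$, it follows that $d_t\to0$. Also $f(z^t)\le f(z^0)$, which bounds $\X^t$ and $\Y^t$, hence $\W^t$ and its projection $\C^{t+1}$.

For $z'=(\C',\X',\Y')$, collect the optimality conditions of \eqref{upC}--\eqref{upY} in the map
\[
\Phi(z,z')=\begin{pmatrix}
(I-P_{\Omega})\nabla_\C f(\C',\X,\Y)\\
\nabla_\X f(\C',\X',\Y)+\lambda(\X'-\X)\\
\nabla_\Y f(\C',\X',\Y')+\lambda(\Y'-\Y)
\end{pmatrix}.
\]
Then $\Phi(z^t,z^{t+1})=0$ and $\Phi(z,z)=\Pi_\Omega\nabla f(z)$. Let $K$ be a ball containing the sequence. The polynomial map $\Phi$ has a Lipschitz constant $\eta>0$ on $K\times K$, so
\[
\|\Pi_\Omega\nabla f(z^t)\|=\|\Phi(z^t,z^t)-\Phi(z^t,z^{t+1})\|\le\eta d_t\to0.
\]
This proves (2) and, by continuity, the rest of (1).
\end{proof}

Fix an accumulation point $z^\star$, and let $Z',\theta,\mu$ be as in Definition \ref{def:KL}. Let $\eta$ be any constant for which Theorem \ref{th:stat} (2) holds, and put
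\[
\rho=\frac a\eta,\qquad e_t=f(z^t)-f(z^\star),\qquad
R_t=\frac{\mu}{\rho(1-\theta)}\,e_t^{1-\theta}.
\]
By \eqref{descent} and the continuity of $f$, both $e_t$ and $R_t$ decrease to $0$. By \eqref{KL} and Theorem \ref{th:stat} (2),
\begin{equation}\label{lower}
e_t^\theta\le\mu\eta\,d_t\qquad\mbox{whenever }z^t\in Z'.
\end{equation}

\begin{theorem}\label{th:conv}
If $B(z^\star,\sigma)\subseteq Z'$ and $\sigma>R_0+\|z^0-z^\star\|$, then
\begin{itemize}
\item[(1).] $z^t\in B(z^\star,\sigma)$ for all $t\ge0$;
\item[(2).] $\sum_{t=0}^\infty d_t\le R_0$;
\item[(3).] $\|z^t-z^\star\|\le R_t$ for all $t\ge0$, and hence $z^t\to z^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $B_t$ be the closed ball with center $z^t$ and radius $R_t$. Suppose that $z^t\in Z'$. If $e_t>0$, then the concavity of $s^{1-\theta}$, together with \eqref{descent} and \eqref{lower}, gives
\begin{equation}\label{nest}
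R_t-R_{t+1}\ \ge\ \frac\mu\rho\cdot\frac{e_t-e_{t+1}}{e_t^\theta}
\ \ge\ \frac\mu\rho\cdot\frac{a\,d_t^2}{\mu\eta\,d_t}\ =\ d_t.
\end{equation}
If $e_t=0$, then $R_t=R_{t+1}=d_t=0$. In both cases $d_t+R_{t+1}\le R_t$, so $B_{t+1}\subseteq B_t$. The hypothesis puts $B_0$ inside $B(z^\star,\sigma)$, and so, step by step,
\[
Z'\supseteq B(z^\star,\sigma)\supseteq B_0\supseteq B_1\supseteq B_2\supseteq\cdots.
\]
This gives (1), and summing $d_t\le R_t-R_{t+1}$ gives (2). The closed ball $B_t$ contains all later iterates and therefore contains $z^\star$, which is (3).
\end{proof}

No condition on the starting point is needed in the next result.

\begin{theorem}\label{th:rate}
The sequence $\{z^t\}$ converges to $z^\star$, and the following estimates hold for $t\ge1$.
\begin{itemize}
\item[(a).] For $0<\theta\le\frac12$, we have $\|z^t-z^\star\|\le\gamma c^t$ with some $\gamma>0$ and $c\in(0,1)$.
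\item[(b).] For $\frac12<\theta<1$, we have $\|z^t-z^\star\|\le\gamma\,t^{-\frac{1-\theta}{2\theta-1}}$ with some $\gamma>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\sigma>0$ with $B(z^\star,\sigma)\subseteq Z'$. Since $z^\star$ is an accumulation point, some $T$ satisfies $R_T+\|z^T-z^\star\|<\sigma$ and $e_T\le1$. Theorem \ref{th:conv}, started at $z^T$, gives $z^t\in Z'$ and $\|z^t-z^\star\|\le R_t$ for $t\ge T$. This proves convergence. Finitely many terms can be absorbed in $\gamma$, so it remains to estimate $R_t$ for large $t$, and we may assume that every $e_t$ is positive. By \eqref{descent} and \eqref{lower},
\[
e_t-e_{t+1}\ge\kappa\,e_t^{2\theta}\quad(t\ge T),\qquad\kappa=\frac{a}{(\mu\eta)^2}.
\]

(a). Here $e_t^{2\theta}\ge e_t$, so $e_{t+1}\le(1-\kappa)e_t$. Thus $R_t=O(c^t)$ with $c=\exp(-\kappa(1-\theta))$.

(b). By the convexity of $s^{1-2\theta}$,
\[
e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\ge(2\theta-1)e_t^{-2\theta}(e_t-e_{t+1})\ge(2\theta-1)\kappa.
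\]
Hence $e_t^{1-2\theta}\ge(2\theta-1)\kappa(t-T)$, and so $R_t=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$.
\end{proof}

\section{Extension to spatio-temporal characteristics}

For video and traffic data, a second method, ST-MTRTC, is proposed in \cite{YZH20}, where its convergence proof is omitted. It uses weights $\beta_u\ge0$ and tensors $\mathcal F,\mathcal G,\mathcal H$ that are fixed after the first iteration. With $p=(1,\alpha_2,1)$ and $q=(\alpha_1,1,\alpha_3)$, its objective is
\begin{align*}
g(z)={}&\sum_{u=1}^3\left(\frac{\alpha_u}2\|\X_u*_u\Y_u-\C\|^2
+\frac{\lambda p_u}2\|\X_u\|^2+\frac{\lambda q_u}2\|\Y_u\|^2\right)\\
&+\frac{\beta_1}2\|\mathcal F*_2\X_2*_2\Y_2\|^2+\lambda\beta_1\|\mathcal F*_2\X_2\|^2\\
&+\frac{\beta_2}2\|\X_3*_3\Y_3*_3\mathcal G\|^2+\lambda\beta_2\|\Y_3*_3\mathcal G\|^2\\
&+\frac{\beta_3}2\|\X_1*_1\Y_1*_1\mathcal H\|^2+\lambda\beta_3\|\Y_1*_1\mathcal H\|^2.
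\end{align*}
The update of $\C$ is still \eqref{upC}. In each mode-$1$ Fourier slice, with primes marking new values, the factors are updated by solving
\begin{align*}
X'\left[\alpha_1YY^*+\beta_3YH(YH)^*+2\lambda I\right]&=\lambda X+\alpha_1C'Y^*,\\
\left[(X')^*X'+2\lambda I\right]Y'\left[\alpha_1I+\beta_3HH^*\right]&=\alpha_1\left(\lambda Y+(X')^*C'\right).
\end{align*}
Mode $3$ has the same equations with $\alpha_3,\beta_2,G$. Mode $2$ has their mirror image with $\alpha_2,\beta_1,F$, the roles of the two factors being exchanged. When expanded, these are the optimality conditions of \eqref{upX} and \eqref{upY} with $g$ in place of $f$ and with the proximal terms
\[
\frac\lambda2\sum_up_u\|\X_u-\X_u^t\|^2\qquad\mbox{and}\qquad
\frac\lambda2\sum_uq_u\|\Y_u-\Y_u^t\|^2.
\]

\begin{theorem}
If every $\alpha_u$ is positive, then Theorems \ref{th:stat}--\ref{th:rate} hold for ST-MTRTC, with $g$ in place of $f$ and $a=\frac12\min\{1,\lambda\alpha_1,\lambda\alpha_2,\lambda\alpha_3\}$.
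\end{theorem}

\begin{proof}
The polynomial $g$ is nonnegative, depends on $\C$ as $f$ does, and satisfies $g\ge a(\|\X\|^2+\|\Y\|^2)$. The proximal weights $\lambda p_u,\lambda q_u$ are at least $2a$. Hence \eqref{descent} and boundedness follow as before. Inserting $g$ and these weights in $\Phi$ gives Theorem \ref{th:stat}. The other two proofs use only that theorem, \eqref{KL} and \eqref{descent}.
\end{proof}

\section{Conclusion}

The multi-tubal rank is bounded by the Tucker rank because a linear combination of slices does not leave the column space of an unfolding. The convergence theory of MTRTC reduces to the descent estimate \eqref{descent}, the Lipschitz continuity of one polynomial map, and the inclusion of balls expressed by \eqref{nest}. This recovers all four theorems of \cite{YZH20}, with the same localization radius, length bound and rate exponents.

\end{document}
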